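# Two Hidden Vertices Make Marginals of Segregated Graph Models Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Shpitser (2015) showed that when vertices of a segregated graph are hidden, the surviving conditional independences are those of another segregated graph. This gives a supermodel of the true set of marginal distributions. We ask whether the supermodel can be tightened to that set, when all variables are finite-valued but the number of hidden states is unrestricted.

If at most one hidden vertex meets a bidirected edge, it can: the set of marginals is semialgebraic, and its description is computable. With two such vertices this can fail as badly as possible. We give a single graph, with five observed and two hidden vertices, whose sets of marginals have as rational affine slices exactly the computable unions of compact semialgebraic sets, as the observed state spaces vary. The same slice of the closure can be prescribed to be any effectively closed superset.

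For suitable fixed observed state spaces, it follows that no decidable model lies between the set of marginals and its closure. For another fixed choice, it is undecidable whether a polynomial inequality holds on all marginals, even if only strictly positive joint distributions are allowed.

## 1 Introduction

Hiding variables in a graphical model produces a set of distributions that is hard to describe. A standard response is to keep only its conditional independences, and to represent them in a class of graphs closed under marginalization. Ancestral graphs [15] and chain mixed graphs [18] are such classes. So are the segregated graphs (SGs) of Shpitser [19], which contain both chain graphs and the graphs of ordinary Markov models [3], and which come with a factorization for positive distributions.

The construction in [19] applies to any SG and any set of hidden vertices. It discards all constraints other than independences, so it is natural to try to put them back. For directed acyclic graphs (DAGs) this can be done in principle. Evans [2] found all equality constraints. Rosset, Gisin and Wolfe [16] bounded the number of states that independent hidden sources need, so that finitely many polynomial inequalities complete the description. Methods for deriving them in particular classes of DAGs appear in [17].

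On the negative side, conditional independence implication is undecidable, by work of Li [9, 10] and of Kühne and Yashfe [8]. It remains so for the independences of two DAGs imposed together [11]. In these results the list of independences is part of the input, and it is not the Markov property of one graph. Undecidability and non-semialgebraic slices are also known for quantum correlations [4, 5].

We show that undecidability already occurs for classical variables, for the Markov property of one fixed graph, and with two hidden vertices. Two is the least possible number. We also determine exactly which pairs of sets arise as slices of this graph's set of marginals and of its closure. Thus no algorithm can improve the supermodel of [19] to an exact description for all SGs.

Section 2 presents the graph, and Section 3 fixes definitions. Section 4 treats the decidable case. Section 5 characterizes slices and derives the lower bound for supermodels. Section 6 concerns inequality constraints under positivity, and Section 7 discusses what remains open. The main text explains the arguments, and full proofs follow in the supplementary material.

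## 2 Motivating Example: A Graph on Seven Vertices

The graph $\mathcal G_7$ has hidden vertices $L,R$ and observed vertices $Q,X_1,X_2,Y,Z$. Its edges are

$$L\to X_1,\qquad L\to X_2,\qquad R\to Y,$$

$$Q\leftrightarrow L\leftrightarrow R,\qquad X_1\leftrightarrow Y\leftrightarrow X_2,$$

$$Z\leftrightarrow V\quad\text{for each }V\in\{R,Q,X_1,X_2,Y\}.$$

This is an SG, and also an ancestral graph. The only independence it implies among observed variables is $Q\perp\!\!\!\perp Y$. The supermodel of [19] therefore consists of that one constraint.

To see what is lost, write $X=(X_1,X_2)$ and let $T$ be the conditional law of $X$ given $L$. This is a random product distribution. Think of $Q$ as a randomly chosen question about $X$.

Suppose the observed distribution says that $Z$ records the question and its answer. Since $Z$ is independent of $L$, each answer has the same probability under every value of $T$. This imposes quadratic equations on the two factors of $T$.

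Suppose also that $Y$ records a feature of $X_1$ selected by $Q$. Then $R$ determines the distribution of that feature under $T$. Since $R$ is independent of $Q$, these random distributions must have the same law, whichever feature is selected.

We will make each value of $T$ describe one step of a computation. The quadratic equations check that the step is legal. The equality of laws forces the result of a step to be the starting point of another step. The states of $L$ must then contain an entire computation.

## 3 Background and Preliminaries

We follow the definitions of [19]. An SG is a graph with directed, bidirected and undirected edges that has no partially directed cycle, and no vertex meeting both a bidirected and an undirected edge. A chain graph is an SG without bidirected edges. We identify vertices with random variables.

A *section* of a walk is a maximal undirected subwalk, possibly a single vertex. It is a *collider section* if the walk has arrowheads into it on both sides. A walk is open given $\mathbf C$ if all its collider sections meet $\mathbf C$ and none of its other sections do. Two sets are *s-separated* by $\mathbf C$ if no open walk joins them. The model $\mathcal P(\mathcal G)$ consists of the distributions in which every s-separation holds as a conditional independence.

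A set $\mathbf A$ is *anterial* if it contains the parents and undirected neighbors of its members. The *augmented graph* $(\mathcal G_{\mathbf A})^a$ joins two vertices when some walk between them in the induced subgraph $\mathcal G_{\mathbf A}$ has all its inner vertices in collider sections. In particular, it joins adjacent vertices. We use Theorem 5.2 of [19]:

> **(A)** $p\in\mathcal P(\mathcal G)$ if and only if, for every anterial $\mathbf A$, the marginal $p(\mathbf A)$ obeys the undirected global Markov property for $(\mathcal G_{\mathbf A})^a$.

Fix a hidden set $\mathbf W$, and fix finite state spaces for the other vertices. Let $\mathcal M_k(\mathcal G,\mathbf W)$ be the set of observed marginals of members of $\mathcal P(\mathcal G)$ in which each hidden vertex has at most $k$ states. The *marginal model* is

$$\mathcal M(\mathcal G,\mathbf W)=\bigcup_k\mathcal M_k(\mathcal G,\mathbf W).$$

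Independences are polynomial equations, so each $\mathcal M_k(\mathcal G,\mathbf W)$ is compact and semialgebraic. Tarski's quantifier elimination computes a description of it with rational coefficients.

For $\mathcal G_7$ with $L,R$ hidden, we write simply $\mathcal M_k$ and $\mathcal M$. We write $\overline{\mathcal M}$ for the closure, and $\mathcal M^+$ for the marginals of strictly positive finite-state members of $\mathcal P(\mathcal G_7)$.

**Lemma 3.1** *A distribution lies in $\mathcal P(\mathcal G_7)$ if and only if*

- *(a) $Z\perp\!\!\!\perp L$;*
- *(b) $Q\perp\!\!\!\perp R$;*
- *(c) $X_1$, $X_2$ and $(R,Q)$ are mutually independent given $L$;*
- *(d) $Y\perp\!\!\!\perp(L,Q)\mid R$;*
- *(e) $(X,Y)\perp\!\!\!\perp Q\mid L,R$.*

We need three kinds of subsets of a unit cube.

- A set is *elementary* if it is a finite union of sets $\{f_1\ge0,\dots,f_s\ge0\}$, where the $f_i$ are rational polynomials.
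- A set is *enumerable* if it is the union of a computable sequence of compact semialgebraic sets, each given by a formula with rational coefficients.
- A set is *effectively closed* if it is obtained by removing from the cube a recursively enumerable family of open Euclidean balls with rational centers and radii.

A *slice* is an injective affine map $\theta\mapsto p_\theta$, with rational coefficients, from $[0,1]^d$ to the observed distributions.

We use total variation distance for distributions and the maximum norm on cubes. For random points $A,B$ of such a space, $\Delta(A,B)$ is the supremum of $|\mathbb Ef(A)-\mathbb Ef(B)|$ over 1-Lipschitz functions $f$. It vanishes exactly when $A$ and $B$ have the same law. Constants in $O(\cdot)$ may depend on the construction at hand, but not on $\theta$, $\varepsilon$, or the distributions involved.

## 4 Marginals with at Most One Hidden Vertex on a Bidirected Edge

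**Theorem 4.1** *Let $\mathcal G$ be an SG in which at most one vertex of $\mathbf W$ meets a bidirected edge, and let $N$ be the number of joint observed states. Then $\mathcal M(\mathcal G,\mathbf W)=\mathcal M_k(\mathcal G,\mathbf W)$ for $k=N^{2|\mathbf W|}$. In particular, the marginal model is compact and semialgebraic. Membership of rational distributions and validity of rational polynomial inequalities are decidable for it.*

This covers every chain graph with any hidden set, and every SG with one hidden vertex. No positivity is assumed.

As in [16], we use Carathéodory's theorem to discard hidden states and reweight the others. Without positivity there may be no factorization to preserve, so we first let each hidden vertex that meets no bidirected edge store the values around it. The exceptional hidden vertex is reweighted last, when everything else has been reduced to a bounded amount of information. With two exceptional vertices, reweighting either one may destroy an independence involving the other.

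## 5 Marginals with Two Hidden Vertices

We proceed in four steps. Lemma 5.1 shows that arbitrary hidden state spaces, finite ones, and positive distributions all give the same closure. Lemma 5.2 makes the discussion of Section 2 precise. Lemma 5.3 replaces product distributions by points of an arbitrary elementary set. Lemma 5.4 turns equality of laws into the existence of a computation. Theorem 5.1 then follows by choosing a program.

**Lemma 5.1** *Fix the observed state spaces of $\mathcal G_7$.*

1. *For each rational $\varepsilon>0$ one can compute $k$ with the following property. If (a)–(e) hold, with $L,R$ taking values in any measurable spaces, then the observed law is within $\varepsilon$ of $\mathcal M_k$.*
2. *$\mathcal M^+$ is dense in $\overline{\mathcal M}$.*

A *test system* consists of finite sets $\mathfrak X_1,\mathfrak X_2,\mathfrak Y$, events $E_1,\dots,E_r\subseteq\mathfrak X_1\times\mathfrak X_2$, and maps $g_0,g_1,g_2:\mathfrak X_1\to\mathfrak Y$. For a distribution $T$ of $X$, write $g_cT$ for the resulting law of $g_c(X_1)$.

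Given a distribution $\tau$ of $X$, define an observed distribution $p[\tau]$ as follows. Draw $Q=(C,J)$ uniformly from $\{0,1,2\}\times\{1,\dots,r\}$, independently draw $X\sim\tau$, and set

$$Y=g_C(X_1),\qquad Z=(Q,\mathbf 1[X\in E_J]).$$

The map $\tau\mapsto p[\tau]$ is linear, rational and injective.

**Lemma 5.2** *Fix a test system.*

1. *Suppose a random product distribution $T$ on $\mathfrak X_1\times\mathfrak X_2$ satisfies $\mathbb ET=\tau$, and $T(E_j)=\tau(E_j)$ almost surely for all $j$. Suppose also that $g_0T,g_1T,g_2T$ have the same law. Then $p[\tau]\in\overline{\mathcal M}$. If $T$ is finitely valued, then $p[\tau]\in\mathcal M$.*
2. *If some member of $\mathcal M$ is within $\varepsilon\ge0$ of $p[\tau]$, there is a finitely valued random product distribution $T$ for which*
$$\|\mathbb ET-\tau\|,\qquad \mathbb E|T(E_j)-\tau(E_j)|,\qquad \Delta(g_0T,g_cT)$$
*are $O(\varepsilon)$ for all $j$ and $c$.*

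One obstacle remains. The observed distribution reveals $\mathbb ET$, and we must specify it without knowing the computation. We remove this dependence by attaching random signs to all coordinates, and by mixing in inactive states that bring the remaining moments to prescribed values.

**Lemma 5.3** *Let $\Sigma\subseteq[0,1]^d\times([0,1]^m)^3$ be nonempty and elementary. There are observed state spaces, a slice $p_\theta$, and $\alpha>0$ with the following properties.*

1. *Suppose a random triple $w=(w^0,w^1,w^2)$ has $(\theta,w)\in\Sigma$ almost surely, and its three entries have the same law. Then $p_\theta\in\overline{\mathcal M}$. If $w$ is finitely valued, then $p_\theta\in\mathcal M$.*
2. *If some member of $\mathcal M$ is within $\varepsilon\ge0$ of $p_\theta$, there is a finitely valued random triple $w$ with*
$$\mathbb E\operatorname{dist}((\theta,w),\Sigma)+\Delta(w^0,w^1)+\Delta(w^0,w^2)=O(\varepsilon^\alpha).$$

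Now let $\Gamma\subseteq[0,1]^d\times[0,1]^m\times[0,1]^m$ be nonempty and elementary, and fix a rational starting point $o\in[0,1]^m$. A *$\theta$-run* is an infinite sequence $z_0=o,z_1,\dots$ with $(\theta,z_i,z_{i+1})\in\Gamma$ for every $i$. We measure the failure to have a run by

$$\Phi_\theta(z)=\min_{z_0=z,\ z_1,z_2,\ldots\in[0,1]^m}\ \sum_{i\ge0}4^{-i}\operatorname{dist}\big((\theta,z_i,z_{i+1}),\Gamma\big).$$

The minimum exists by compactness. Hence $\Phi_\theta(o)=0$ exactly when a $\theta$-run exists.

**Lemma 5.4** *For any such $\Gamma$ and $o$, there are observed state spaces, a slice $p_\theta$, and $\alpha>0$ such that*

1. *$p_\theta\in\mathcal M$ if and only if some $\theta$-run visits only finitely many points;*
2. *$p_\theta\in\overline{\mathcal M}$ if and only if a $\theta$-run exists;*
3. *$\Phi_\theta(o)=O(\operatorname{dist}(p_\theta,\mathcal M)^\alpha)$.*

**Theorem 5.1** *For $S\subseteq K\subseteq[0,1]^d$, the following are equivalent.*

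1. *There are finite state spaces for the observed vertices of $\mathcal G_7$, and a slice $p_\theta$, such that*
$$S=\{\theta:p_\theta\in\mathcal M\},\qquad K=\{\theta:p_\theta\in\overline{\mathcal M}\}.$$
2. *$S$ is enumerable and $K$ is effectively closed.*

For every SG and every hidden set, the parameters $\theta$ with $p_\theta\in\mathcal M(\mathcal G,\mathbf W)$ form an enumerable set. So any set obtained by slicing the marginal model of any SG is already obtained from $\mathcal G_7$. For example, $S$ can be the rationals in $[0,1]$ while $K$ is the whole interval. Or $S$ can be empty while $K$ is the Cantor set.

**Corollary 5.1** *There are fixed finite observed state spaces for $\mathcal G_7$ such that:*

1. *Every supermodel of $\mathcal M$ with decidable membership for rational distributions contains a rational distribution at positive distance from $\mathcal M$.*
2. *No computable function of a rational $p\in\mathcal M$ bounds the number of hidden states needed to realize $p$.*
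3. *None of $\mathcal M^+$, $\mathcal M$ and $\overline{\mathcal M}$ is semialgebraic.*

## 6 Inequality Constraints for Positive Distributions

The distributions $p_\theta$ have zero entries, whereas [19] proves the equivalence of the Markov property and the factorization under positivity. One might hope at least to list the polynomial inequalities that hold for marginals of positive distributions. These would be the analogues of the Bell and instrumental inequalities.

To rule this out, we follow a strategy that Hatami and Norine [6] used for graph homomorphism densities. It is to isolate a copy of the integers, penalize departures from that copy, and apply Hilbert's tenth problem. A polynomial penalty requires control near the slice as well as on it. This is the purpose of part 3 of Lemma 5.4.

Let $\Lambda=\{0\}\cup\{1/n:n\ge1\}$.

**Lemma 6.1** *For every $d$ there are observed state spaces, a slice $p_\theta$, and $\alpha>0$ such that $p_\theta\in\overline{\mathcal M}$ for $\theta\in\Lambda^d$, and*
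$$\operatorname{dist}(\theta,\Lambda^d)=O(\operatorname{dist}(p_\theta,\mathcal M)^\alpha)\qquad\text{for all }\theta\in[0,1]^d.$$

**Theorem 6.1** *There are fixed finite observed state spaces for $\mathcal G_7$ such that the set of rational polynomials $F$ with $F\ge0$ on $\mathcal M^+$ is not recursively enumerable. The same holds with $\mathcal M$ in place of $\mathcal M^+$.*

Every sound algorithm for deriving inequality constraints therefore misses a valid one, on this single graph and these state spaces.

## 7 Discussion and Conclusions

Marginalizing an SG always gives an independence model of the same kind [19], but the set of marginal distributions can be far more complicated. It has a computable finite description whenever at most one hidden vertex meets a bidirected edge. With two such vertices, one graph already realizes every slice that any SG can realize.

The lower bounds concern bidirected edges read through the Markov property, as in $\mathcal P(\mathcal G)$. If each bidirected edge of $\mathcal G_7$ is replaced by a hidden common parent, the result is a DAG and Theorem 4.1 applies. It is the passage to the tractable independence supermodel that makes a further marginalization undecidable.

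Our observed state spaces are large, and we have not tried to reduce them. We do not prove that membership is undecidable when the given observed distribution is strictly positive. Finally, Lemma 5.1 shows that the marginal model of $\mathcal G_7$ can be approximated effectively to any accuracy. We do not know whether this holds for every SG.

---

# Supplementary Material

## 1 Proofs

Besides (A) and Tarski's theorem, we use the following results.

- **Łojasiewicz's inequality** [1, Corollary 2.6.7]. Let $h,\rho\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, with $h=0$ wherever $\rho=0$. Then $h=O(\rho^\alpha)$ for some $\alpha\in(0,1]$.
- **The finiteness theorem** [1, Theorem 2.7.2]. Over any real closed field, a closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities.
- **Counter machines** [13]. A machine with finite control and finitely many counters can evaluate any computable function.
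- **Hilbert's tenth problem** [12]. For some fixed $d$, the set of integer polynomials in $d$ variables with no zero in positive integers is not recursively enumerable.

### Lemma 3.1

*Proof:* There are no undirected edges. So two vertices are joined in $(\mathcal G_{\mathbf A})^a$ exactly when both lie in $\mathbf D\cup\operatorname{pa}(\mathbf D)$ for some bidirected component $\mathbf D$ of $\mathcal G_{\mathbf A}$. Applying (A) to

$$\{L,Z\},\quad\{Q,R\},\quad\{L,R,Q,X_1,X_2\},\quad\{L,R,Q,Y\},\quad\{L,R,Q,X_1,X_2,Y\}$$

gives (a)–(e), in that order.

Conversely, assume (a)–(e) and let $\mathbf A$ be anterial. If $Z\in\mathbf A$, the augmented graph is complete unless $\mathbf A=\{L,Z\}$, which is covered by (a). If $Z,L\notin\mathbf A$, then $\mathbf A\subseteq\{Q,R,Y\}$. All its constraints follow from $Q\perp\!\!\!\perp(R,Y)$, a consequence of (b) and (d).

Finally, suppose $L\in\mathbf A$ and $Z\notin\mathbf A$. The augmented graph is the union of complete graphs on the following sets, intersected with $\mathbf A$.

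- If $Y\notin\mathbf A$, the sets are $\{L,R,Q\}$, $\{L,X_1\}$ and $\{L,X_2\}$.
- If $\mathbf A$ contains $Y$ but neither $X_i$, they are $\{L,R,Q\}$ and $\{R,Y\}$.
- If $\mathbf A$ contains $Y$ and some $X_i$, they are $\{L,R,Q\}$ and $\{L,R,X_1,X_2,Y\}$.

In the last two cases $R\in\mathbf A$. The required independences follow from (c), (d) and (e), respectively. □

### Theorem 4.1

*Proof:* Assume $\mathbf W\ne\emptyset$. Let $\mathbf O$ be the observed set, and let $H$ be the hidden vertex meeting a bidirected edge, if there is one. Let $\mathbf K_1,\dots,\mathbf K_s$ be the components of $\mathbf W\setminus\{H\}$ under undirected edges. Write $\partial\mathbf K$ for the parents and undirected neighbors of $\mathbf K$ that lie outside $\mathbf K$.

There are no partially directed cycles. So we can order the components so that $\partial\mathbf K_i$ contains only observed vertices, vertices of earlier components, and possibly $H$. When applying (A), it suffices to check separations of $\mathbf A_1$ from $\mathbf A_2$ by $\mathbf S$ in which these three sets partition $\mathbf A$.

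*Step 1: storing boundaries.* For $\mathbf K=\mathbf K_1,\dots,\mathbf K_s$ in turn, replace every variable in $\mathbf K$ by the whole tuple $(\mathbf K,\partial\mathbf K)$. We claim that this preserves membership in $\mathcal P(\mathcal G)$.

An anterial set either misses $\mathbf K$, and is unaffected, or contains $\mathbf K\cup\partial\mathbf K$. In the second case, consider a separating partition. If $\mathbf S$ meets $\mathbf K$, the new independence follows from the old one by moving $\mathbf K\cup\partial\mathbf K$ into the conditioning set, which weak union allows. Otherwise the connected set $\mathbf K$ lies on one side, say in $\mathbf A_1$, and $\partial\mathbf K\subseteq\mathbf A_1\cup\mathbf S$. The new $\mathbf A_1$ is then a function of the old $(\mathbf A_1,\mathbf S)$, so the independence persists.

After this step, the vertices of $\mathbf K_i$ share a value $\xi_i$ that determines the value of $\partial\mathbf K_i$.

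*Step 2: reweighting a component.* Fix a component $\mathbf K$ with value $\xi$. For each value $b$ of $\partial\mathbf K$ of positive probability,

$$p(\mathbf O\mid b)=\sum_\xi p(\xi\mid b)\,p(\mathbf O\mid\xi).$$

By Carathéodory's theorem, the same mixture is obtained with weights $p'(\xi\mid b)$ supported on at most $N$ of these values. Put $\omega(\xi)=p'(\xi\mid b)/p(\xi\mid b)$, where $b$ is determined by $\xi$. Then $p'=\omega(\xi)p$ has the same observed marginal as $p$, and $\mathbb E_p[\omega\mid\partial\mathbf K]=1$.

We check (A) for $p'$. If $\mathbf A\supseteq\mathbf K$, the marginal is multiplied by a function of one vertex. This preserves every factorization $f(\mathbf A_1,\mathbf S)g(\mathbf A_2,\mathbf S)$.

If $\mathbf A$ misses $\mathbf K$, we show that $\partial\mathbf K$ s-separates $\mathbf K$ from $\mathbf A\setminus\partial\mathbf K$. It will follow that $\mathbb E_p[\omega\mid\mathbf A]=1$, so that $p'(\mathbf A)=p(\mathbf A)$.

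Let $\mathbf A'$ be the smallest anterial set containing $\mathbf A\cup\mathbf K$. It contains no child of a vertex of $\mathbf K$, since otherwise $\mathbf A$ would meet $\mathbf K$ or there would be a partially directed cycle. Consider a walk from $\mathbf K$ to $\mathbf A\setminus\partial\mathbf K$, and its first edge leaving $\mathbf K$. That edge is not bidirected. If it is undirected or points into $\mathbf K$, a non-collider section meets $\partial\mathbf K$, and the walk is blocked.

Otherwise the edge points to a child $V$. From $V$, follow the walk while its edges are undirected or point forward. We reach either the end of the walk or a collider section. If the walk is open, that section meets $\partial\mathbf K$. In both cases $V\in\mathbf A'$, a contradiction.

Apply this reweighting to every component. Supports only shrink, so earlier bounds and functional relations persist. On the resulting support, $\xi_i$ is in bijection with $(\partial\mathbf K_i,I_i)$, for an index $I_i$ with at most $N$ values. Put $\Omega=(\mathbf O,I_1,\dots,I_s)$, which has at most $N^{s+1}$ values. By induction on $i$, every vertex is in bijection with a subtuple of $(\Omega,H)$. If there is no $H$, we are done.

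*Step 3: reweighting $H$.* By Carathéodory's theorem, we can reweight $H$ onto at most $N^{s+1}$ of its values, keeping both the law of $\Omega$ and its conditional laws given $H$. Every independence among vertices has the form $D_1\perp\!\!\!\perp D_2\mid D_3$, for possibly overlapping subtuples of $(\Omega,H)$. Each one that held before still holds, by the following cases.

- If $H$ occurs nowhere, the statement concerns only the law of $\Omega$.
- If $H$ occurs in $D_3$, it concerns only the conditional laws given $H$.
- If $H$ occurs only in $D_1$, it says that $p(D_2\mid D_1,D_3)=p(D_2\mid D_3)$. Neither side changes on the new support. The case of $D_2$ is symmetric.
- If $H$ occurs in both $D_1$ and $D_2$, the statement forces $H$ to be a function of $D_3$. This persists on the smaller support, so we may add $H$ to $D_3$.

The whole distribution now has at most $N^{2(s+1)}\le N^{2|\mathbf W|}$ support points. The decidability claims follow from Tarski's theorem. □

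### Lemma 5.1

*Proof:* (1) It suffices to achieve error $5\varepsilon$. Let $T$ be the conditional law of $X$ given $L$, let $B$ be that of $Y$ given $R$, and let $\Pi$ be that of $(X,Y)$ given $(L,R)$. By (c)–(e), $T$ is a product distribution, $\Pi$ has marginals $T$ and $B$, and $\Pi$ is also the conditional law given $(L,R,Q)$.

Round these to points $\hat T,\hat B,\hat\Pi$ of fixed finite $\varepsilon$-nets, using a net of product distributions for $T$. Identify the net for $\Pi$ with a cyclic group. Let $\beta$ be uniform on that group and independent of everything else. Set

$$\hat L=(\hat T,\beta),\qquad \hat R=(\hat B,\beta+\hat\Pi).$$

Then $Z\perp\!\!\!\perp\hat L$ and $Q\perp\!\!\!\perp\hat R$, while $(\hat L,\hat R)$ determines $\hat T,\hat B,\hat\Pi$.

The marginals of $\hat\Pi$ are within $2\varepsilon$ of $\hat T$ and $\hat B$. Correcting each coordinate by a maximal coupling gives a distribution $\Pi^*$ with marginals $\hat T,\hat B$. It is a function of $(\hat L,\hat R)$ and lies within $5\varepsilon$ of $\Pi$.

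Using a maximal coupling again, draw $(\hat X,\hat Y)$ with conditional law $\Pi^*$ given $(L,R,Q,\beta)$, so that it differs from $(X,Y)$ with probability at most $5\varepsilon$. The variables $\hat L,\hat R,Q,\hat X,\hat Y,Z$ satisfy (a)–(e). The sizes of the nets give a computable bound on the number of hidden states.

(2) Take a finite-state $p\in\mathcal P(\mathcal G_7)$, and delete hidden states of probability zero. Let $\Pi(x,y\mid l,r)$ equal $p(x,y\mid l,r)$ when $p(l,r)>0$, and $p(x\mid l)p(y\mid r)$ otherwise. Put

$$\tilde p=p(l,q)\,p(r)\,\Pi(x,y\mid l,r)\,p(z).$$

The distributions $p$ and $\tilde p$ have the same $(L,Z)$-marginal and the same $(Q,R)$-marginal. Both have $\Pi$ as the conditional law of $(X,Y)$ given $(L,R,Q)$. Hence $(1-\eta)p+\eta\tilde p$ satisfies (a)–(e), and its $(L,R)$-marginal is positive for $0<\eta<1$.

Now replace each observed variable, independently with probability $\eta$, by a uniform value. This preserves (a)–(e), because none of them conditions on an observed variable. The result is positive and tends to $p$ as $\eta\to0$. □

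### Lemma 5.2

*Proof:* (1) Take $T$, a uniform $Q=(C,J)$, and a uniform $\beta\in\mathbb Z/3$, all independent. Set

$$L=(T,\beta),\qquad R=(g_CT,\beta+C).$$

Given these variables, draw $X\sim T$, and define $Y$ and $Z$ as in $p[\tau]$. The observed law is $p[\tau]$.

Statement (a) holds because $Q$ is independent of $L$ and each $T(E_j)$ is constant. Statement (b) holds because the law of $(g_cT,\beta+c)$ does not depend on $c$. Given $(L,R,Q)$, the law of $X$ is $T$ and the law of $Y$ is $g_CT$, which gives (c) and (d). Their joint law depends only on $(T,C)$, which is determined by $(L,R)$. This gives (e).

If $T$ is finitely valued, so are $L$ and $R$. In general, apply Lemma 5.1.

(2) Take a finite-state realization of the given member of $\mathcal M$, and let $T$ be the conditional law of $X$ given $L$. It is a product distribution by (c), and $\|\mathbb ET-\tau\|\le\varepsilon$.

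Let $Z^\circ=(Q,\mathbf 1[X\in E_J])$, and let $\zeta$ be the law of $Z$ under $p[\tau]$. We have $\Pr(Z\ne Z^\circ)\le\varepsilon$. Together with (a), this shows that the conditional law of $Z^\circ$ given $L$ has expected distance at most $2\varepsilon$ from $\zeta$. Put $\pi=1/(3r)$. For $q=(c,j)$ we obtain, using (c),

$$\mathbb E\,|\Pr(Q=q\mid L)-\pi|\le2\varepsilon,\qquad \mathbb E\,|\Pr(Q=q\mid L)\,T(E_j)-\pi\tau(E_j)|\le2\varepsilon.$$

Therefore $\mathbb E|T(E_j)-\tau(E_j)|\le4\varepsilon/\pi$.

Let $B$ be the conditional law of $Y$ given $R$. Given $(L,R,Q)$, the variables $Y$ and $g_C(X_1)$ have laws $B$ and $g_CT$, by (d) and (c). They differ with probability at most $\varepsilon$, so $\mathbb E\|B-g_CT\|\le\varepsilon$.

Let $f$ be 1-Lipschitz, shifted to take values in $[0,1]$, and let $q=(c,1)$. Then

$$\begin{aligned}
\pi\,\mathbb Ef(g_cT)&=\mathbb E[\mathbf 1_{Q=q}\,f(g_cT)]+O(\varepsilon)\\
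&=\mathbb E[\mathbf 1_{Q=q}\,f(B)]+O(\varepsilon)\\
&=\pi\,\mathbb Ef(B)+O(\varepsilon),
\end{aligned}$$

where the last step uses (b). The main term does not depend on $c$, which proves the bound on $\Delta$. □

### Lemma 5.3

*Proof:* *Step 1: a normal form.* We reduce to linear constraints and single multiplications, as is customary in universality theorems [14].

On a cube, $f\ge0$ is equivalent to $f=Ms$ for some $s\in[0,1]$, where $M$ is a positive rational bound on $f$. Sums of squares express intersections, and products express unions. So $\Sigma$ is a projection of the zero set of one rational polynomial in a larger cube.

Introduce a variable for each coordinate of $\theta$, and for each partial product in each monomial. This leaves linear equations and equations $xy=z$. For each of the latter, introduce four fresh variables, tied by linear equations to $x,y,z,1$.

We obtain a system in $t\in[0,1]^n$ of the following form.

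- The $3m$ coordinates of $w^0,w^1,w^2$ are among the variables. We call them *labels*.
- There are *gates* $t_at_b=t_{a'}t_{b'}$ on disjoint quadruples of non-label variables.
- There are rational affine inequalities $\ell_j(\theta,t)\ge0$, scaled so that $|\ell_j|\le1$ on the cube. We include the inequalities $\theta_i\ge0$.

A triple $w$ extends to a solution exactly when $(\theta,w)\in\Sigma$.

*Step 2: square roots and a switch.* Let $u\in[-1,1]^\nu$ have coordinates $u_1,\dots,u_n$, two further coordinates $u_{\rm on},u_{\rm off}$, and one coordinate $\sigma_j$ for each inequality. Impose

$$\begin{gathered}
u_{\rm on}u_{\rm off}=0,\qquad u_{\rm on}^2+u_{\rm off}^2=1,\\
u_au_b=u_{a'}u_{b'}\quad\text{for each gate},\\
2\sigma_j^2=\ell_j(\theta,u_1^2,\dots,u_n^2)+u_{\rm off}^2\quad\text{for each }j.
\end{gathered}\tag{1}$$

In any solution, $u_{\rm on}^2\in\{0,1\}$. When $u_{\rm on}^2=1$, the vector $t=(u_1^2,\dots,u_n^2)$ solves the normal form.

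Each equation in (1) can be written as $\sum q_{ii'}u_iu_{i'}=a(\theta)$, where $q$ is a fixed rational matrix and $a$ is affine. Put $\delta=1/(n+1)$. Define a diagonal matrix $D(\theta)$ whose entries are

- $\delta$ at the indices $1,\dots,n$ and $\rm on$;
- $1-\delta$ at the index $\rm off$;
- $\tfrac12\big(\ell_j(\theta,\delta,\dots,\delta)+1-\delta\big)$ at the index of $\sigma_j$.

These entries lie in $[-1,1]$, and $\theta\mapsto D(\theta)$ is affine and injective. Direct substitution gives $\sum q_{ii'}D_{ii'}(\theta)=a(\theta)$ for every equation in (1).

*Step 3: the test system.* Let $\mathfrak A$ be the set of pairs $(i,s)$, where $i$ is one of the $\nu$ indices and $s=\pm1$. On $\mathfrak A^2$ define the distributions

$$\bar T_u=\frac{(1+su_i)(1+s'u_{i'})}{4\nu^2},\qquad \bar\tau_\theta=\frac{1+ss'D_{ii'}(\theta)}{4\nu^2}.$$

Consider the following functions, for all indices $k$ and all matrices $q$ from (1):

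$$\mathbf 1[i=k],\qquad \mathbf 1[i'=k],\qquad s\mathbf 1[i=k]-s'\mathbf 1[i'=k],\qquad ss'q_{ii'}.\tag{2}$$

Under $\bar\tau_\theta$, their means are $1/\nu$, $1/\nu$, $0$ and $a(\theta)/\nu^2$. A product distribution has the first three families of means exactly when it equals some $\bar T_u$. It then has the fourth family exactly when $u$ solves (1).

We next express these conditions through events. Rescale each function $\varphi$ in (2) affinely so that its values lie in $\{0,1,\dots,b\}$, for a common integer $b$. Set $\mathfrak X_1=\mathfrak A\times\{1,\dots,b\}$ and $\mathfrak X_2=\mathfrak A$, and call the new coordinate $\omega$. Obtain $T_u$ and $\tau_\theta$ from $\bar T_u$ and $\bar\tau_\theta$ by making $\omega$ uniform and independent.

Writing $x$ for a point of $\mathfrak A^2$, take as test events

$$\{\omega\le\varphi(x)\}\ \text{ for each }\varphi,\qquad \{\omega=\chi(x)\}\ \text{ for each map }\chi:\mathfrak A^2\to\{1,\dots,b\}.$$

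If a distribution gives probability $1/b$ to every event of the second kind, then $\omega$ is uniform and independent of $x$. To see this, change $\chi$ at a single point. The events of the first kind then determine the means of (2). Hence, for a product distribution $T$,

$$T(E_j)=\tau_\theta(E_j)\text{ for all }j\iff T=T_u\text{ for a solution }u\text{ of (1)}.\tag{3}$$

Let $\iota_c(0)=\rm on$, and let $\iota_c(k)$ be the index of the $k$th coordinate of $w^c$ for $1\le k\le m$. Define $g_c(i,s,\omega)=(k,s)$ if $i=\iota_c(k)$, and $g_c(i,s,\omega)=*$ if there is no such $k$. Then

$$(g_cT_u)(k,s)=\frac{1+su_{\iota_c(k)}}{2\nu}.\tag{4}$$

Our slice is $p_\theta=p[\tau_\theta]$.

*Step 4: proof of part 1.* Extend $w$ measurably to a random solution $t^*$ of the normal form, for instance by choosing the lexicographically least extension.

Group the $n$ variables into classes. The $k$th coordinates of $w^0,w^1,w^2$ form one class, for each $k$. Every non-label variable forms a class by itself. All variables in a class have the same mean under $t^*$. Draw $t$ and a switch position from the following mixture.

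- With probability $\delta$, use $t=t^*$ with the switch on.
- For each class, with mean $\mu$, use the indicator vector of that class with probability $\delta(1-\mu)$, with the switch off.
- With the remaining probability, use $t=0$ with the switch off.

The remaining probability is nonnegative because there are at most $n$ classes. Every outcome satisfies the gates, and $\mathbb Et_i=\delta$ for every $i$.

Set $u_i^2=t_i$, and set $u_{\rm on}^2,u_{\rm off}^2$ according to the switch. Define $\sigma_j^2$ by (1). It lies in $[0,1]$ in either switch position. Choose the signs of all coordinates independently of their magnitudes, uniformly subject to the four signs in each gate having product one.

Then $u$ solves (1). The signs have mean zero and are pairwise independent, so $\mathbb Eu=0$ and $\mathbb Euu^{\top}=D(\theta)$. Thus $\mathbb ET_u=\tau_\theta$.

The vectors $(u_{\iota_c(k)})_{k=0}^m$ have the same law for $c=0,1,2$. Indeed, their magnitudes have equal laws when the switch is on and are identical when it is off, and their signs are independent and uniform. By (3) and (4), Lemma 5.2(1) applies to $T_u$. If $w$ is finitely valued, so is $T_u$.

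*Step 5: proof of part 2.* For a distribution $B$ on $\mathfrak Y$, put

$$y_k(B)=\min\{1,\ \nu^2(B(k,+1)-B(k,-1))^2\}.$$

These functions are Lipschitz and semialgebraic. Define $e(T)=y_0(g_cT)$, which does not depend on $c$, and $w^c(T)=(y_k(g_cT))_{k=1}^m$.

Let $\psi(T)$ be the mean of $\nu^2ss'\mathbf 1[i=i'={\rm on}]$ under $T$. It is linear in $T$. We have $\psi(\tau_\theta)=\delta$ and $\psi(T_u)=e(T_u)=u_{\rm on}^2$.

On the compact set of pairs $(\theta,T)$ with $T$ a product distribution, consider

$$\rho=\sum_j|T(E_j)-\tau_\theta(E_j)|,\qquad h=|e(T)-\psi(T)|+e(T)\operatorname{dist}\big((\theta,w(T)),\Sigma\big).$$

By (3), (4) and Step 2, $h$ vanishes wherever $\rho$ does. So $h=O(\rho^\alpha)$ for some $\alpha\in(0,1]$.

We may assume that $\varepsilon$ is below a fixed positive threshold, since otherwise any triple satisfies the claim with a larger constant. Take $T$ from Lemma 5.2(2). Jensen's inequality gives $\mathbb Eh=O(\varepsilon^\alpha)$. Also $\mathbb E\psi(T)=\delta+O(\varepsilon)$. For small $\varepsilon$, it follows that $\mathbb Ee(T)\ge\delta/2$.

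Reweight the law of $T$ by $e(T)/\mathbb Ee(T)$, and let $w=w(T)$ under the new law. Then $\mathbb E\operatorname{dist}((\theta,w),\Sigma)=O(\varepsilon^\alpha)$.

Finally, let $f$ be 1-Lipschitz with $f(0)=0$. The function $B\mapsto y_0(B)f(y_1(B),\dots,y_m(B))$ has Lipschitz constant $O(1)$. Applying the bound on $\Delta(g_0T,g_cT)$ to it, and dividing by $\mathbb Ee(T)$, gives $\Delta(w^0,w^c)=O(\varepsilon)$. □

### Lemma 5.4

*Proof:* Let $\Sigma$ consist of the points $(\theta,w)$ with

$$w^0=(z,\kappa),\qquad w^1=(z,1-\kappa),\qquad w^2=(z',\kappa'),\qquad \kappa,\kappa'\in\{0,1\},\tag{5}$$

such that $z'=o$ if $\kappa=0$, and $(\theta,z,z')\in\Gamma$ if $\kappa=1$. This set is nonempty and elementary. Take the slice given by Lemma 5.3.

Suppose $z_0,z_1,\dots$ is a $\theta$-run. Let $I,\kappa,\kappa'$ be independent, where $\Pr(I=i)=2^{-i-1}$ for $i\ge0$ and $\kappa,\kappa'$ are fair bits. Put $z=z_I$ and $z'=z_{\kappa(I+1)}$. Since $\kappa(I+1)$ has the same law as $I$, the three entries in (5) have the same law. Lemma 5.3(1) gives the "if" directions of parts 1 and 2.

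Suppose $p_\theta\in\mathcal M$. Lemma 5.3(2), with $\varepsilon=0$, gives a finitely valued triple $w$ with $(\theta,w)\in\Sigma$ and equal laws. Then $z$ and $z'$ have the same finite support, and $\kappa$ is a fair bit given $z$. So this support contains $o$, and each of its points has a $\Gamma$-successor within it. This gives a run visiting finitely many points, and completes part 1.

For part 3, suppose a member of $\mathcal M$ is within $\varepsilon$ of $p_\theta$, and put $\eta=\varepsilon^\alpha$. Take the triple from Lemma 5.3(2), and move each of its values, together with $\theta$, to a nearest point of $\Sigma$. We get a random $(\tilde\theta,w)\in\Sigma$ with

$$\mathbb E\|\tilde\theta-\theta\|=O(\eta),\qquad \Delta(w^0,w^c)=O(\eta).$$

Write $w$ as in (5). The function $\Phi=\Phi_\theta$ is 1-Lipschitz and takes values in $[0,4/3]$. Comparing $w^0$ with $w^1$ and with $w^2$ gives

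$$\mathbb E\kappa=\tfrac12+O(\eta),\qquad \mathbb E\Phi(z)=2\mathbb E[\kappa\Phi(z)]+O(\eta),\qquad \mathbb E\Phi(z')=\mathbb E\Phi(z)+O(\eta).$$

When $\kappa=1$, the definition of $\Phi$ gives $\Phi(z)\le\|\tilde\theta-\theta\|+\Phi(z')/4$. Therefore

$$\mathbb E\Phi(z)\le\tfrac12\mathbb E\Phi(z)+O(\eta),$$

so both $\mathbb E\Phi(z)$ and $\mathbb E\Phi(z')$ are $O(\eta)$. Since

$$\mathbb E\Phi(z')\ge\Pr(\kappa=0)\,\Phi(o)=\tfrac12\Phi(o)+O(\eta),$$

we get $\Phi(o)=O(\eta)$. Taking the infimum over $\varepsilon$ proves part 3. The "only if" direction of part 2 follows from it. □

### Theorem 5.1

*Proof:* Assume (1). Then $S$ is the union of the sets $\{\theta:p_\theta\in\mathcal M_k\}$, so it is enumerable.

For rational $\varepsilon>0$, let $k(\varepsilon)$ be given by Lemma 5.1. List a rational ball if, for some $\varepsilon$, all its points $\theta$ in the cube satisfy $\operatorname{dist}(p_\theta,\mathcal M_{k(\varepsilon)})>\varepsilon$. For each ball and each $\varepsilon$, this is decidable by Tarski's theorem. No listed ball meets $K$, by Lemma 5.1. If $\theta\notin K$, then $p_\theta$ has positive distance from $\mathcal M$, so $\theta$ lies in a listed ball. Thus $K$ is effectively closed.

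Assume (2). There is a computable sequence of integer polynomials $h_k$ with

$$K=\{\theta\in[0,1]^d:h_k(\theta)\ge0\text{ for all }k\}.$$

Consider one of the compact semialgebraic sets whose union is $S$. Apply the finiteness theorem over the real algebraic numbers, and transfer the result to $\mathbb R$. This describes the set by non-strict inequalities with real algebraic coefficients. By the primitive element theorem, these coefficients are rational polynomials in a single algebraic number $\gamma\in[0,1]$. That number is specified by its minimal polynomial and a closed isolating interval with rational endpoints.

The set is therefore a projection of an elementary subset of $[0,1]^{d+1}$. Such a description can be found by exhaustive search, checking candidates by Tarski's theorem. After splitting finite unions, we have $S=\bigcup_kS_k$, where

$$S_k=\{\theta:\ \exists\gamma\in[0,1]\ \ f(\theta,\gamma)\ge0\text{ for all }f\in\mathcal F_k\}$$

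and $\mathcal F_k$ is a computable sequence of finite sets of integer polynomials.

Consider the following nondeterministic program, which starts at $k=1$. A configuration in which a requirement fails has no successor.

1. Require $h_k(\theta)\ge0$.
2. Either increase $k$ by one and return to line 1, or continue to line 3.
3. Choose $\gamma\in[0,1]$, and require $f(\theta,\gamma)\ge0$ for all $f\in\mathcal F_k$.
4. Remain in the current configuration forever.

We implement it as an elementary relation $\Gamma$, in the usual manner of simulating machines by piecewise defined maps (compare [7]). One coordinate stores the control state as a rational number. A counter with value $c$ is stored as $x=2^{-c}$. Incrementing is $x'=x/2$, the zero test is $x=1$, and decrementing a nonzero counter is $x\le1/2$ together with $x'=2x$. Finitely many counters suffice to store $k$, compute $h_k$ and $\mathcal F_k$, and step through their monomials.

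Four more coordinates store $\gamma$, a product register, and two accumulators. To test $f\ge0$, write $f$ as a sum of at most $2^b$ monomials with coefficients $\pm1$, and clear both accumulators. For each monomial, set the product register to 1, halve it $b$ times, and multiply it by the required coordinates of $(\theta,\gamma)$. Add the result to the accumulator for its sign. At the end, require the positive accumulator to be at least the negative one.

All registers stay in $[0,1]$. Each of the finitely many instructions is given by rational polynomial equations and non-strict inequalities. So $\Gamma$ is elementary, and it is nonempty. Let $o$ be the initial configuration.

A run that reaches line 4 visits finitely many points. Such a run exists exactly when $\theta\in S$, where we use $S\subseteq K$ to pass line 1. A run that never reaches line 4 passes line 1 for every $k$, and visits infinitely many points. Such a run exists exactly when $\theta\in K$. Lemma 5.4 now gives (1). □

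### Corollary 5.1

*Proof:* Take disjoint recursively enumerable sets $A,B$ of positive integers such that no decidable set contains $A$ and misses $B$. The indices of programs that output 0, and of those that output 1, are a standard example.

Let $S=\{2^{-n}:n\in A\}$. Obtain $K$ by removing from $[0,1]$ the open interval with center $2^{-n}$ and radius $2^{-n-2}$, for each $n\in B$. Then $S\subseteq K$, and Theorem 5.1 gives a slice.

(1) A supermodel with decidable membership gives a decidable set of those $n$ for which it contains $p_{2^{-n}}$. This set contains $A$, so it contains some $n\in B$. For that $n$, we have $p_{2^{-n}}\notin\overline{\mathcal M}$.

(2) A total computable bound $k(p)$ would let us decide whether $p\in\mathcal M$ by testing whether $p\in\mathcal M_{k(p)}$. This contradicts (1).

(3) The set $B$ is infinite, so $K$ has infinitely many connected components. Hence $\overline{\mathcal M}$ is not semialgebraic. It is the closure of both $\mathcal M$ and $\mathcal M^+$, and closures of semialgebraic sets are semialgebraic. □

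### Lemma 6.1

*Proof:* Let $\Gamma_1$ consist of the points $(\theta,x,x')\in[0,1]^3$ that satisfy $x\ge\theta$ and at least one of

$$x=2x',\qquad x=2x'+\theta,\qquad x=x'=\theta.$$

Let $\Gamma$ apply $\Gamma_1$ in each of $d$ coordinates, and put $o=(1,\dots,1)$. Take the slice given by Lemma 5.4.

In a coordinate with $\theta=0$, we can halve forever. In a coordinate with $\theta=1/n$, we can repeatedly delete the last binary digit of the integer $x/\theta$ until it equals 1, and then stay there. So $p_\theta\in\overline{\mathcal M}$ for $\theta\in\Lambda^d$.

For the estimate, put $v=\Phi_\theta(o)$. By Lemma 5.4(3), it suffices to prove $\operatorname{dist}(\theta_i,\Lambda)^4\le384v$ for each $i$. Fix $i$, write $\theta$ for $\theta_i$, and assume $\theta>0$. There is a sequence $x_0=1,x_1,\dots$ with $(\theta,x_t,x_{t+1})$ within $4^tv$ of $\Gamma_1$ for every $t$.

Let $n$ be least with $2^{-n}\le\theta/2$, so that $2^n<4/\theta$. Put $\gamma=16v/\theta^2$, which bounds $4^tv$ for $t\le n$. For each such $t$ we have $x_t\ge\theta-2\gamma$, and at least one of the following holds:

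$$|x_t-\theta|\le2\gamma,\qquad\text{or}\qquad |x_t-2x_{t+1}-b_t\theta|\le4\gamma\ \text{ for some }b_t\in\{0,1\}.$$

Suppose the first alternative fails for all $t<n$. Then $x_{t+1}\le x_t/2+2\gamma$ for these $t$, so

$$\theta-2\gamma\le x_n\le\theta/2+4\gamma.$$

This gives $\theta^3\le192v$. Since $0\in\Lambda$, we get $\operatorname{dist}(\theta,\Lambda)^4\le\theta^4\le192v$.

Otherwise, let $t<n$ be the first index at which the first alternative holds. Let $e_s$ be the distance from $x_s$ to the positive integer multiples of $\theta$. Then $e_t\le2\gamma$, and $e_s\le2e_{s+1}+4\gamma$ for $s<t$. Hence

$$e_0\le6\cdot2^n\gamma\le384v/\theta^3.$$

Since $x_0=1$, this also bounds $\operatorname{dist}(\theta,\Lambda)$. Multiplying by $\operatorname{dist}(\theta,\Lambda)^3\le\theta^3$ completes the proof. □

### Theorem 6.1

*Proof:* Fix $d$ as in Hilbert's tenth problem, and take the slice from Lemma 6.1. Enlarge $Z$ by $d$ binary coordinates, and let $\mathcal N$ be the marginal model for the enlarged state spaces. These are the state spaces of the theorem.

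Obtain $p'_\theta$ from $p_\theta$ by attaching independent bits with means $\theta_1,\dots,\theta_d$. Its entries are rational polynomials in $\theta$. For an observed distribution $p$, let $\vartheta(p)\in[0,1]^d$ be the vector of means of the new bits. This is linear in $p$, and $\vartheta(p'_\theta)=\theta$.

By Lemma 3.1, attaching independent bits maps $\mathcal M$ into $\mathcal N$, and deleting the new bits maps $\mathcal N$ into $\mathcal M$. Neither operation increases distances. Lemma 6.1 therefore gives $p'_\theta\in\overline{\mathcal N}$ for $\theta\in\Lambda^d$. It also gives an odd positive integer $N$ and a positive integer $c_0$ such that

$$\operatorname{dist}(\theta,\Lambda^d)^N\le c_0\sum_x\big(p(x)-p'_\theta(x)\big)^2\qquad\text{for all }p\in\mathcal N,\ \theta\in[0,1]^d.\tag{6}$$

These two integers are fixed once and for all.

Given an integer polynomial $h$ in $d$ variables, define

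$$f(\theta)=(\theta_1\cdots\theta_d)^{2\deg h+1}\big(h(1/\theta_1,\dots,1/\theta_d)^2-1\big).$$

This is a polynomial that vanishes whenever some $\theta_i=0$. So $f\ge0$ on $\Lambda^d$ exactly when $h$ has no zero in positive integers. Compute an integer Lipschitz constant $\lambda$ for $f$ on the cube, and put

$$F_h(p)=f(\vartheta(p))^N+c_0\lambda^N\sum_x\big(p(x)-p'_{\vartheta(p)}(x)\big)^2.$$

This is a rational polynomial in $p$, computable from $h$.

If $h$ has no zero in positive integers, then $f(\theta)\ge-\lambda\operatorname{dist}(\theta,\Lambda^d)$ on the cube. Since $N$ is odd, (6) gives $F_h\ge0$ on $\mathcal N$.

If $h$ has such a zero, choose $\theta\in\Lambda^d$ with $f(\theta)<0$. Then $p'_\theta\in\overline{\mathcal N}$ and $F_h(p'_\theta)=f(\theta)^N<0$. By continuity and Lemma 5.1(2), $F_h$ is negative at the marginal of some strictly positive member of $\mathcal P(\mathcal G_7)$.

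Thus $F_h\ge0$ is a valid constraint, with or without positivity, exactly when $h$ has no zero in positive integers. An enumeration of the valid constraints would enumerate these polynomials $h$, which is impossible. □
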